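# A Short Proof of the Q-linear Convergence of Steepest Descent in the 2-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the steepest descent method with exact line searches on a strictly convex quadratic with condition number $\kappa>1$, Yuan bounded the factor by which one step reduces the 2-norm of the error. We give a short elementary proof of his theorem, based on the plane spanned by the current error and the current gradient. The proof also improves his explicit bound $(\kappa-1)/(\kappa+1/\sqrt{2\kappa})$ to $(\kappa-1)/(\kappa+1/\sqrt{\kappa})$.

**Keywords:** steepest descent, exact line search, Q-linear convergence, two dimensional reduction.

## 1 Introduction

Consider the minimization of

$$f(x)=b^Tx+\tfrac12x^THx,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $H$ is symmetric and positive definite. Let $\lambda_1$ and $\lambda_n$ be the largest and smallest eigenvalues of $H$, and assume that $\kappa=\lambda_1/\lambda_n>1$. Write $x^*=-H^{-1}b$ for the minimizer, $e_k=x_k-x^*$ for the error and $g_k=He_k$ for the gradient. The steepest descent method of Cauchy (1847), with exact line searches, is

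$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{g_k^Tg_k}{g_k^THg_k}. \tag{1.2}$$

If $x_k=x^*$, we set $x_{k+1}=x^*$.

Classically, each step multiplies the norm $(e_k^THe_k)^{1/2}$ by at most $(\kappa-1)/(\kappa+1)$; see Akaike (1959) and Forsythe (1968). De Klerk, Glineur and Taylor (2017) extended the corresponding estimate for function values to smooth strongly convex functions, and Yu (2023) studied the average rate on quadratics.

The 2-norm of the error was treated by Yuan (2010). To state his result, define

$$\phi_\beta(t)=\frac{(\beta-1)^2\,t\,(t+\beta^2)}{(\beta+t)^2(\beta^2t+1)},\qquad \beta>1,\quad t>0, \tag{1.3}$$

and let $t(\kappa)$ be the unique positive root of

$$\psi(t)=\kappa t^3+(2\kappa^3-\kappa^2)t^2+(\kappa-2)t-\kappa^2. \tag{1.4}$$

Yuan's Theorem 5.1 says that either $x_2=x^*$ or

$$\frac{\|e_{k+1}\|_2}{\|e_k\|_2}\le\sqrt{\phi_\kappa(t(\kappa))}<\frac{\kappa-1}{\kappa+1/\sqrt{2\kappa}} \tag{1.5}$$

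for all $k$. It also says that, for some starting point, the ratio exceeds $(\kappa-1)/(\kappa+1)$ at every odd $k$.

His proof, the only earlier one known to us, maximizes the ratio over all errors. Lagrange multipliers confine a maximizer to an invariant subspace of dimension three. A second multiplier system, a determinant and a linear programming argument lower the dimension to two. The explicit bound then comes from enclosing the root of the cubic. Reductions to small invariant subspaces also occur in the analysis of gradient eigensolvers; see Neymeyr (2012).

In this note we prove the whole theorem without these steps. Every step of (1.2) is already a two dimensional steepest descent step, on a plane that need not be invariant under $H$. Restricting a quadratic form to a plane is an old device, which we borrow from the proof of Wielandt's inequality in Horn and Johnson (1985, Section 7.4). The function (1.3) and the cubic (1.4) are Yuan's, and the two dimensional zigzag used for sharpness is classical (Akaike, 1959). All the facts needed are proved below.

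Section 2 computes one step, and Section 3 establishes three properties of (1.3). The theorem is proved in Section 4, and Section 5 contains some remarks.

## 2 Reformulation on a Plane

Suppose that $e_k$ is nonzero and is not an eigenvector of $H$. Then $V=\operatorname{span}\{e_k,g_k\}$ is a plane. Choose an orthonormal basis $u,v$ of $V$ that diagonalizes the quadratic form $y^THy$ on $V$, ordered so that

$$u^THu=\beta\mu,\qquad v^THv=\mu,\qquad u^THv=0,\qquad \beta\ge1. \tag{2.1}$$

Both $\mu$ and $\beta\mu$ are Rayleigh quotients of $H$, so they lie in $[\lambda_n,\lambda_1]$. Hence $\beta\le\kappa$.

Write $e_k=pu+qv$. Because $g_k=He_k$ lies in $V$,

$$g_k=(u^THe_k)\,u+(v^THe_k)\,v=\mu(\beta p\,u+q\,v).$$

The independence of $e_k$ and $g_k$ forces $\beta>1$ and $pq\ne0$. With $s=q/(\beta p)\neq0$ we therefore have

$$e_k=p\,(u+\beta s\,v),\qquad g_k=p\beta\mu\,(u+s\,v). \tag{2.2}$$

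Put $t=s^2$. From (2.1) and (2.2),

$$\alpha_k=\frac{1+t}{\mu(\beta+t)},\qquad e_{k+1}=e_k-\alpha_kg_k=p\,\frac{\beta-1}{\beta+t}\,(-t\,u+\beta s\,v). \tag{2.3}$$

Taking norms gives

$$\frac{\|e_{k+1}\|_2^2}{\|e_k\|_2^2}=\left(\frac{\beta-1}{\beta+t}\right)^2\frac{t^2+\beta^2t}{1+\beta^2t}=\phi_\beta(t),\qquad 1<\beta\le\kappa,\quad t>0. \tag{2.4}$$

## 3 The Two Dimensional Rate

First, $\phi_\beta(t)$ increases with $\beta$. Indeed, for $\beta>1$ and $t>0$,

$$\frac12\frac{\partial}{\partial\beta}\log\phi_\beta(t)=\left(\frac1{\beta-1}-\frac1{\beta+1/(\beta t)}\right)+\left(\frac1{\beta+t/\beta}-\frac1{\beta+t}\right)>0, \tag{3.1}$$

since in each bracket the first denominator is the smaller one.

Second, we identify the maximizer of $\phi_\kappa$. We have

$$\frac{d}{dt}\log\phi_\kappa(t)=\frac1{t(\kappa^2t+1)}-\frac{t+2\kappa^2-\kappa}{(t+\kappa)(t+\kappa^2)}=\frac{-\kappa\,\psi(t)}{t(\kappa^2t+1)(t+\kappa)(t+\kappa^2)}.$$

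On $(0,\infty)$ the function $\psi(t)/t=\kappa t^2+(2\kappa^3-\kappa^2)t+\kappa-2-\kappa^2/t$ increases strictly from $-\infty$ to $+\infty$. Thus $\psi$ has exactly one positive root $t(\kappa)$, and this root is the unique maximizer of $\phi_\kappa$. As $\psi(1)=2(\kappa-1)(\kappa^2+1)\ne0$, it follows that

$$\max_{t>0}\phi_\kappa(t)=\phi_\kappa(t(\kappa))>\phi_\kappa(1)=\left(\frac{\kappa-1}{\kappa+1}\right)^2. \tag{3.2}$$

Third, we bound $\phi_\kappa$. For every $t>0$, the inequality $\kappa^2+t<\kappa(\kappa+t)$ and the Cauchy–Schwarz inequality give

$$\frac{(\kappa-1)^2}{\phi_\kappa(t)}=\frac{(\kappa+t)^2}{\kappa^2+t}\left(\kappa^2+\frac1t\right)>\left(1+\frac t\kappa\right)\left(\kappa^2+\frac1t\right)\ge\left(\kappa+\frac1{\sqrt\kappa}\right)^2. \tag{3.3}$$

## 4 Q-linear Convergence in the 2-norm

**Theorem 4.1.** *Let $f$ be the quadratic (1.1), with $H$ symmetric positive definite and $\kappa>1$, and let $\{x_k\}$ be generated by (1.2). For every $x_1\in\mathbb R^n$, either $x_2=x^*$, or for all $k\geq1$ we have $x_k\ne x^*$ and*

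$$\frac{\|x_{k+1}-x^*\|_2}{\|x_k-x^*\|_2}\le\sqrt{\phi_\kappa(t(\kappa))}<\frac{\kappa-1}{\kappa+1/\sqrt\kappa}<\frac{\kappa-1}{\kappa+1/\sqrt{2\kappa}}. \tag{4.1}$$

*Moreover, there is a starting point for which*

$$\frac{\|x_{k+1}-x^*\|_2}{\|x_k-x^*\|_2}=\sqrt{\phi_\kappa(t(\kappa))}>\frac{\kappa-1}{\kappa+1}\qquad\text{for all odd }k. \tag{4.2}$$

**Proof.** If $e_1$ is zero or an eigenvector of $H$, then (1.2) gives $x_2=x^*$. Otherwise, we claim that no $e_k$ is zero or an eigenvector.

Suppose that this holds for $e_k$. Then $e_{k+1}\ne0$ by (2.4). By (1.2), the vector $g_{k+1}=g_k-\alpha_kHg_k$ is orthogonal to $g_k$, and so

$$0<g_{k+1}^Tg_{k+1}=-\alpha_k\,g_k^THg_{k+1}.$$

Thus $g_{k+1}$ is orthogonal to $g_k$ while $Hg_{k+1}$ is not. Hence $g_{k+1}$ is not an eigenvector, and neither is $e_{k+1}=H^{-1}g_{k+1}$. This proves the claim by induction.

Section 2 therefore applies at every step. By (2.4), (3.1), (3.2) and (3.3),

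$$\frac{\|e_{k+1}\|_2^2}{\|e_k\|_2^2}=\phi_\beta(t)\le\phi_\kappa(t)\le\phi_\kappa(t(\kappa))<\left(\frac{\kappa-1}{\kappa+1/\sqrt\kappa}\right)^2,$$

which yields (4.1).

For (4.2), let $u$ and $v$ be unit eigenvectors of $H$ for $\lambda_1$ and $\lambda_n$, and take

$$x_1=x^*+u+\kappa\sqrt{t(\kappa)}\;v.$$

Then (2.1) and (2.2) hold for $k=1$, with $\mu=\lambda_n$, $\beta=\kappa$ and $s=\sqrt{t(\kappa)}$. By (2.3), a step takes a nonzero multiple of $u+\kappa s\,v$ to a nonzero multiple of $u-(\kappa/s)\,v$. Since $u$ and $v$ are eigenvectors, (2.2) holds again in the same basis, with $s$ replaced by $-1/s$. Two steps restore $s$, so $t=t(\kappa)$ at every odd $k$. Now (2.4) and (3.2) give (4.2). $\square$

## 5 Discussion

Theorem 4.1 contains Yuan's theorem, with a smaller explicit bound. By (4.2), the constant $\sqrt{\phi_\kappa(t(\kappa))}$ is attained for every symmetric positive definite $H$ with condition number $\kappa>1$.

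The proof is short for two reasons. The step (1.2) uses $H$ only through $He_k$ and $g_k^THg_k$, and both are determined by the quadratic form on $\operatorname{span}\{e_k,g_k\}$. This gives the exact formula (2.4) for all errors covered by Section 2, so no optimality conditions are needed to reach dimension two. Also, (3.3) holds for every $t>0$, so the root of the cubic never has to be estimated.

Finally, Yuan passes from $\beta$ to $\kappa$ by noting that his explicit majorant is monotone. The first inequality in (1.5) needs the monotonicity of $\max_t\phi_\beta(t)$ itself, which (3.1) supplies.
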